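# Multi-step derivative-free preconditioned Newton method with asymptotically optimal evaluation precision

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmad's multi-step derivative-free preconditioned Newton method has order $m+1$ at a simple root of a smooth system of $n$ equations. One cycle uses $n+m$ exact values of the system, one LU factorization and $m$ solves. We redesign the multi-step part so that the same order is reached, with the same counts, from values most of which are very inaccurate. A Lipschitz condition on the Jacobian at the root suffices. The total precision of the residuals falls from about $m^2/2$ to about $2m\log_2m$ times the number of correct bits of the initial guess. We then prove optimality among deterministic methods that use approximate values of the whole system. On a normalized class of systems with Lipschitz Jacobian, for large $n$ and $N\ge n\log_2^2n$, the least worst-case total precision needed for $N$ bits of the root is $2N\log_2n+O(N)$, and the new method attains it. Every such method whose precision never decreases needs $\Omega(N\sqrt n)$ bits.

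**Keywords** Systems of nonlinear equations · Multi-step iterative methods · Derivative-free · Nonlinear preconditioners · Variable precision · Lower bounds

**Mathematics Subject Classification** 65H10 · 65Y20 · 68Q17

## 1 Introduction

Consider a system $\mathbf F(\mathbf x)=\mathbf 0$, where $\mathbf F:D\subseteq\mathbb R^n\to\mathbb R^n$ is available only as a black box and has a root $\mathbf x^*$ with $\mathbf F'(\mathbf x^*)$ invertible. Norms are Euclidean or the induced operator norms, and $\lg=\log_2$.

The reuse of one factorized matrix for several Newton corrections goes back to Traub [1] and Shamanskii [2]. Derivative-free versions were studied by Brent [3] and by Grau-Sánchez, Grau and Noguera [4]. Ahmad [5] added a diagonal nonlinear preconditioner:

$$
\begin{aligned}
\text{Base method}&\longrightarrow
\begin{cases}
\mathbf A=[\mathbf x_0+\beta\mathbf F(\mathbf x_0),\mathbf x_0;\mathbf F]+\operatorname{diag}\big(\mathbf q_1(\mathbf x_0)\odot\mathbf q_2(\mathbf F(\mathbf x_0))\big)\\
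\mathbf A\boldsymbol\phi_1=\mathbf F(\mathbf x_0),\quad \mathbf x_1=\mathbf x_0-\boldsymbol\phi_1
\end{cases}\\
\text{Multi-step part}&\longrightarrow
\begin{cases}
\text{for } j=2,\dots,m\\
\quad\mathbf A\boldsymbol\phi_j=\mathbf F(\mathbf x_{j-1}),\quad \mathbf x_j=\mathbf x_{j-1}-\boldsymbol\phi_j .
\end{cases}
\end{aligned}\tag{1}
$$

Here $[\cdot,\cdot;\mathbf F]$ is a first order divided difference, $\odot$ is the componentwise product, and $\mathbf q_2(\mathbf 0)=\mathbf 0$. The main result of [5], Theorem 3.1 and the induction following it, gives order $m+1$ for sufficiently differentiable data and exact function values.

Other work improves or bounds the order attainable with a given *number* of exact evaluations. Cordero et al. [6] report order $2m$ with two divided differences, and more with memory. Colbrook [7] and Castro Marín [8] prove the upper bounds conjectured by Kung–Traub and Cordero–Torregrosa.

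High order methods, however, are mostly run in multiple precision; the program in [5] carries 7200 digits. The price of a function value then depends on its accuracy. Brent [9] compared scalar root finders under the assumption that a value with $p$ correct bits costs a multiple of $p^\alpha$. We adopt this model for systems, with $\alpha=1$ as the main case.

Suppose $\mathbf x_0$ has $b$ correct bits. The natural variable precision version of (1) computes the divided difference from values with $2b$ bits, and the $j$th residual with $(j+1)b$ bits. It spends

$$
\Big(2n+\frac{m(m+3)}2\Big)b\tag{2}
$$

bits to obtain about $N=(m+1)b$ bits of the root. For the best $m$ this is about $2N\sqrt n$. We prove the following.

* At a simple root where the Jacobian satisfies a Lipschitz condition, order $m+1$ is attained with the evaluation, factorization and solve counts of (1), but with at most $(2n+2m\lg(2m))b$ bits (Theorem 3.1). Thus a budget of $Bb$ bits for the residuals buys order about $B/(2\lg B)$, where (2) gives about $\sqrt{2B}$.
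* On the normalized class of Section 4, for large $n$ and $N\ge n\lg^2n$, this yields $N$ bits at cost $2N\lg n+O(N)$. No deterministic method using approximate values of the whole vector $\mathbf F$ does better in the worst case, apart from the $O(N)$ term. If its precision never decreases, it needs $\Omega(N\sqrt n)$ bits. We also find the optimal cost within a constant factor for every $\alpha>0$ (Theorem 4.1).

The lower bounds allow unlimited memory and arithmetic. They therefore cover secant and Broyden methods, and methods such as those of [4–6] when their divided differences are formed from values of $\mathbf F$.

Several ingredients come from earlier work. Recursive refinement with a binary pattern of precisions was used for linear systems by Kiełbasiński [10]. Similar recursions underlie relaxed arithmetic and relaxed Hensel lifting [11, 12], which need access to a formula for $\mathbf F$. Jacobian–vector products by differences are standard in Jacobian-free Newton methods [13], and our indexing is that of Fenwick [14]. The lower bound uses a resisting oracle in the tradition of [15, 16], and its recursion over time intervals resembles the overlap argument for on-line multiplication [17]. To our knowledge, the new points are a black-box scheme with exactly the counts of (1), its sharp cost, and the lower bounds.

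## 2 Proposed iterative method

Write $\widetilde{\mathbf F}(\mathbf x;\delta)$ for an arbitrary vector within distance $\delta$ of $\mathbf F(\mathbf x)$. Its *precision* is $\lg(1/\delta)$ bits. Let $\ell(j)$ be the largest power of two dividing $j$, and let $\mathbf u_1,\dots,\mathbf u_n$ be the coordinate vectors.

One cycle receives a guess $\mathbf z_1$ and a scale $\sigma\in(0,1)$, and returns $\mathbf z_{m+1}$:

$$
\begin{aligned}
\text{Base method}&\longrightarrow
\begin{cases}
\mathbf w_i=\widetilde{\mathbf F}\big(\mathbf z_1+\sigma(\mathbf u_1+\dots+\mathbf u_i);\sigma^2\big),\quad i=0,\dots,n\\
\mathbf r_1=\mathbf w_0\\
\mathbf A=\sigma^{-1}[\mathbf w_1-\mathbf w_0,\dots,\mathbf w_n-\mathbf w_{n-1}]+\operatorname{diag}\big(\mathbf q_1(\mathbf z_1)\odot\mathbf q_2(\mathbf r_1)\big)\\
\mathbf A\boldsymbol\phi_1=\mathbf r_1,\quad\mathbf z_2=\mathbf z_1-\boldsymbol\phi_1
\end{cases}\\
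\text{Multi-step part}&\longrightarrow
\begin{cases}
\text{for } j=2,\dots,m\\
\quad \ell=\ell(j),\quad i=j-\ell,\quad h=\sigma^{2\ell}\\
\quad\text{if } i=0:\quad \mathbf r_j=\widetilde{\mathbf F}(\mathbf z_j;h)\\
\quad\text{if } i>0:\quad \text{write }\mathbf z_j-\mathbf z_i=s\mathbf v\text{ with } s\ge0,\ \|\mathbf v\|=1\\
\qquad\qquad\quad\ \ \mathbf r_j=\mathbf r_i+\dfrac sh\big(\widetilde{\mathbf F}(\mathbf z_{2\ell}+h\mathbf v;h^2)-\mathbf r_{2\ell}\big)\\
\quad\mathbf A\boldsymbol\phi_j=\mathbf r_j,\quad\mathbf z_{j+1}=\mathbf z_j-\boldsymbol\phi_j .
\end{cases}
\end{aligned}\tag{3}
$$

If $i>0$, then $i$ is a multiple of $2\ell$. Hence $2\ell\le i<j$, and all the vectors used are available.

Unless $j$ is a power of two, the residual is not evaluated at the current iterate. The small displacement $\mathbf z_j-\mathbf z_i$ is rescaled to length $h$ and applied at an early iterate, where its effect can be measured with few bits. The result is scaled back and added to a stored residual.

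The value requested in step $j$ has tolerance $\sigma^{P_j}$, where $P_j=2j$ if $j$ is a power of two and $P_j=4\ell(j)$ otherwise:

$$
P_1,P_2,\ldots=2,4,4,8,4,8,4,16,4,8,4,16,4,8,4,32,\dots
$$

In particular, every odd step after the first tolerates an error $\sigma^4$, however large $m$ is.

## 3 Convergence analysis

We also allow a backward error in the linear solves. That is, $\boldsymbol\phi_j$ may solve $\mathbf A_j\boldsymbol\phi_j=\mathbf r_j$ for any matrix with $\|\mathbf A_j-\mathbf A\|\le\sigma$. The other operations are exact.

**Theorem 3.1** *Let $\mathbf F$ be differentiable on a ball centered at a root $\mathbf x^*$. Assume that $\mathbf J=\mathbf F'(\mathbf x^*)$ is invertible and that $\|\mathbf F'(\mathbf x)-\mathbf J\|\le L\|\mathbf x-\mathbf x^*\|$ on this ball. Let $\mathbf q_1$ be bounded near $\mathbf x^*$, let $\mathbf q_2(\mathbf w)=O(\|\mathbf w\|)$ near $\mathbf 0$, and fix $c_0\ge1$.*

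*There is a constant $C$, independent of $m$, with the following property. If $0<\sigma\le1/C$ and $\|\mathbf z_1-\mathbf x^*\|\le c_0\sigma$, then for all admissible evaluation and solve errors the cycle (3) is well defined and*

$$
\|\mathbf z_{m+1}-\mathbf x^*\|\le(C\sigma)^{m+1}.\tag{4}
$$

*The cycle uses one LU factorization, $m$ solves and $n+m$ values of $\mathbf F$. The precisions of these values add up to at most*

$$
\big(2n+2m\lg(2m)\big)\lg(1/\sigma).\tag{5}
$$

*Proof* On the ball, the mean value inequality gives

$$
\|\mathbf F(\mathbf y)-\mathbf F(\mathbf x)-\mathbf J(\mathbf y-\mathbf x)\|\le L\max\{\|\mathbf x-\mathbf x^*\|,\|\mathbf y-\mathbf x^*\|\}\,\|\mathbf y-\mathbf x\|.\tag{6}
$$

Hence each column $(\mathbf w_i-\mathbf w_{i-1})/\sigma$ is within $(L(c_0+\sqrt n)+2)\sigma$ of $\mathbf J\mathbf u_i$. The diagonal term of $\mathbf A$ is $O(\sigma)$, because $\mathbf r_1=O(\sigma)$.

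We can therefore choose $K\ge\max\{c_0+\sqrt n,\,L,\,2\|\mathbf J^{-1}\|\}$, independent of $m$, so that for $\sigma\le K^{-2}$ the ball contains all points within $2K\sigma$ of $\mathbf x^*$ and

$$
\|\mathbf A_j-\mathbf J\|\le K\sigma,\qquad\|\mathbf A_j^{-1}\|\le K.\tag{7}
$$

The second bound follows from the first by the Neumann series. Put

$$
C=50K^3,\qquad c=K/C,\qquad\tau=C\sigma\le1,\qquad B_j=c\,\tau^j/j .
$$

The sequence $B_j$ decreases, $B_1=K\sigma$, and $\sigma^j\le B_j\le\tau^j$.

Let $\mathbf e_j=\mathbf z_j-\mathbf x^*$ and $\eta_j=\|\mathbf r_j-\mathbf J\mathbf e_j\|$. The identity

$$
\mathbf e_{j+1}=\mathbf A_j^{-1}\big((\mathbf A_j-\mathbf J)\mathbf e_j-(\mathbf r_j-\mathbf J\mathbf e_j)\big)
$$

gives

$$
\|\mathbf e_{j+1}\|\le K^2\sigma\|\mathbf e_j\|+K\eta_j.\tag{8}
$$

We prove $\|\mathbf e_j\|\le B_j$ by induction. It holds for $j=1$. Assume it for all indices up to $j$. Then all evaluation points up to step $j$ are within $2K\sigma$ of $\mathbf x^*$. Let $k\le j$ and $\ell=\ell(k)$.

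If $k=\ell$, the residual is evaluated directly, and (6) gives

$$
\eta_k\le\sigma^{2k}+KB_k^2\le2KB_k^2\le 6Kc^2\frac{\tau^{k+\ell}}{k\ell}.\tag{9}
$$

Otherwise let $i=k-\ell\ge2k/3$ and $h=\sigma^{2\ell}\le B_{2\ell}$. Since $2\ell$ is a power of two, $\mathbf r_{2\ell}$ is within $h^2$ of $\mathbf F(\mathbf z_{2\ell})$. By (6),

$$
\Big\|\frac{\widetilde{\mathbf F}(\mathbf z_{2\ell}+h\mathbf v;h^2)-\mathbf r_{2\ell}}h-\mathbf J\mathbf v\Big\|\le K(B_{2\ell}+h)+2h\le4KB_{2\ell}.
$$

As $\mathbf J\mathbf e_k=\mathbf J\mathbf e_i+s\mathbf J\mathbf v$ and $s\le2B_i$, we obtain

$$
\eta_k\le\eta_i+8KB_iB_{2\ell}\le\eta_i+6Kc^2\frac{\tau^{k+\ell}}{k\ell}.\tag{10}
$$

Start at $k=j$ and apply (10) repeatedly, finishing with (9). Each application deletes the lowest nonzero binary digit of $k$. So every index met satisfies $k>j/2$ and $k+\ell(k)\ge j+1$, and the numbers $\ell(k)$ are distinct powers of two. Consequently

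$$
\eta_j\le6Kc^2\,\frac{2\tau^{j+1}}j\Big(1+\frac12+\frac14+\cdots\Big)=24Kc^2\frac{\tau^{j+1}}j.\tag{11}
$$

Substitution in (8) yields

$$
\|\mathbf e_{j+1}\|\le\frac{K^2+24K^3}{C}\cdot\frac{c\,\tau^{j+1}}j\le\frac{c\,\tau^{j+1}}{2j}\le B_{j+1}.
$$

This completes the induction and proves (4).

The base method requests $n+1$ values and each later step requests one. For each power of two $\ell\le m$, at most $m/(2\ell)+1/2$ indices $j\le m$ have $\ell(j)=\ell$. One of them has $P_j=2\ell$ and the others have $P_j=4\ell$, so together they contribute at most $2m$ to $\sum_jP_j$. There are at most $\lg(2m)$ such powers. Adding $2n$ for $\mathbf w_1,\dots,\mathbf w_n$ gives (5). □

**Corollary 3.2** *Under the assumptions of Theorem 3.1, fix $m$ and let $\mathbf x^{(k+1)}$ be the output of (3) for the guess $\mathbf x^{(k)}$ and the scale $\sigma_k$.*

*(a) If $\sigma_k$ stays within fixed positive multiples of $\|\mathbf F(\mathbf x^{(k)})\|$, the iteration converges locally and $\|\mathbf x^{(k+1)}-\mathbf x^*\|=O(\|\mathbf x^{(k)}-\mathbf x^*\|^{m+1})$. It stops if it reaches the root.*

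*(b) The scales can also be fixed in advance by $\sigma_{k+1}=\sigma_k^{m+1}\lg(1/\sigma_k)$. If $\sigma_0$ is small enough and $\|\mathbf x^{(0)}-\mathbf x^*\|\le\sigma_0$, then $\|\mathbf x^{(k)}-\mathbf x^*\|\le\sigma_k\le\sigma_0^{(m+1)^k/2}$. The R-order is thus at least $m+1$.*

*Proof* Part (a) follows from (4), since $\|\mathbf F(\mathbf x)\|$ and $\|\mathbf x-\mathbf x^*\|$ are comparable near $\mathbf x^*$.

For (b), the numbers $t_k=\lg(1/\sigma_k)$ satisfy $t_{k+1}=(m+1)t_k-\lg t_k\ge t_k$. If $t_0\ge C^{m+1}$, then $(C\sigma_k)^{m+1}\le\sigma_{k+1}$, and (4) gives the first inequality by induction. Also $t_k\le(m+1)^kt_0$, so for large $t_0$

$$
\frac{t_k}{(m+1)^k}\ge t_0-\sum_{i\ge0}\frac{\lg((m+1)^it_0)}{(m+1)^{i+1}}\ge\frac{t_0}2.\qquad\square
$$

**Remark 3.3** The same induction gives the order assertion of [5]. The matrix enters only through (7), which also holds for the matrix in (1). Direct residuals $\mathbf r_j=\widetilde{\mathbf F}(\mathbf z_j;\sigma^{j+1})$ satisfy $\eta_j\le2KB_1B_j$, which implies (11).

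Direct residuals cannot use the tolerances of (3), however. For odd $m\ge5$, two admissible values in the last step would give outputs at least $2\sigma^4/\|\mathbf A\|$ apart, so no order above four could be guaranteed.

## 4 Complexity analysis

Let $\mathcal F_n$ consist of the maps $\mathbf F:\mathbb R^n\to\mathbb R^n$ such that $\|\mathbf F'(\mathbf x)-\mathbf I\|\le1/2$ everywhere, $\mathbf F'$ is $1$-Lipschitz, and the root satisfies $\|\mathbf x^*\|\le1$. The root exists and is unique because $\mathbf x\mapsto\mathbf x-\mathbf F(\mathbf x)$ is a contraction. Let $\mathcal F_n^\infty$ be the subclass of smooth maps whose derivatives of every order at least two are bounded by $1$.

An *$N$-bit algorithm* for a class is a deterministic procedure that adaptively chooses points $\mathbf y$ and precisions $p>0$ and receives $\widetilde{\mathbf F}(\mathbf y;2^{-p})$. For every $\mathbf F$ in the class and all admissible answers, it must stop and return a point within $2^{-N}$ of $\mathbf x^*$.

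A request costs $p^\alpha$, and all other work is free. The cost of an algorithm is the supremum of its total cost over all runs. Let $W_\alpha(n,N)$ be the infimum of these costs for $\mathcal F_n$. An algorithm is *monotone* if its precisions never decrease during a run.

**Theorem 4.1** *Fix $\alpha>0$. Let $n$ be sufficiently large in terms of $\alpha$, and let $N\ge n\lg^2n$. The implied constants below depend only on $\alpha$.*

*(a) We have*

$$
W_\alpha(n,N)=\begin{cases}\Theta(n^{1-\alpha}N^\alpha),&\alpha<1,\\ 2N\lg n+O(N),&\alpha=1,\\ \Theta(N^\alpha),&\alpha>1.\end{cases}
$$

*A single algorithm attains all three bounds. It consists of $O(\lg n)$ fixed point steps followed by cycles (3) with $m=n$.*

*(b) Every monotone $N$-bit algorithm for $\mathcal F_n$ has cost $\Omega(n^{1/(\alpha+1)}N^\alpha)$.*

*(c) For $\alpha=1$, every $N$-bit algorithm for $\mathcal F_n^\infty$ has cost at least $N\lg n-O(N)$.*

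The proof needs two lemmas. The first limits the progress an algorithm can make while it requests only inaccurate values. Put $\kappa=1/2$ for the class $\mathcal F_n$ and $\kappa=1$ for $\mathcal F_n^\infty$.

**Lemma 4.2** *Let $\theta\ge0$, and call a request fine if its precision exceeds $\theta$. Suppose an $N$-bit algorithm never makes more than $T$ fine requests, and put $\lambda=\lg(6(T+1))$. Then there is a run, whose successive fine precisions are $p_1,\dots,p_R$, and there are numbers*

$$
\theta+\lambda=a_0\le a_1\le\dots\le a_R,\qquad a_R\ge N-2T,\tag{12}
$$

*such that for $1\le s\le t\le R$*

$$
a_t\le\max\{p_1,\dots,p_t\}+\lambda,\tag{13}
$$

$$
a_t\le\max\{a_{s-1},\omega\}+\omega+\lambda,\qquad\omega=\kappa\max\{\bar p,p_{s+1},\dots,p_t\}.\tag{14}
$$

*Here $\bar p$ is the $(n+1)$st largest of $p_1,\dots,p_R$ if $R>n$, and $\bar p=\theta$ otherwise.*

*Proof* We answer the requests while changing the map. Let $\mathbf y_t$ be the point of the $t$th fine request. Choose an affine hyperplane $\Pi_s$ containing the points of the $\min\{n,s\}$ most precise among the first $s$ fine requests. Let $\bar p_s$ be the $(n+1)$st largest of $p_1,\dots,p_s$, or $\theta$ if $s\le n$. Then

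$$
\text{for each } i\le s,\quad \mathbf y_i\in\Pi_s\ \text{ or }\ p_i\le\bar p_s.\tag{15}
$$

Put $\omega_{s,t}=\kappa\max\{\bar p_s,p_{s+1},\dots,p_t\}$ and $a_0=\theta+\lambda$. For $t\ge1$ define

$$
a_t=\lambda+\min\Big\{\max\{p_1,\dots,p_t\},\ \min_{1\le s\le t}\big(\max\{a_{s-1},\omega_{s,t}\}+\omega_{s,t}\big)\Big\}.\tag{16}
$$

This gives (13), and also (14) because $\bar p_s\le\bar p$. We have $a_1\ge a_0$. When $t$ increases by one, no earlier candidate in the minimum decreases, and the new candidate is at least the previous value of $a_t$. So the sequence is nondecreasing. The numbers $\delta_t=4^{-t}2^{-a_t}$ therefore satisfy $\delta_{t+1}\le\delta_t/4$.

Put $\mu=1/(2(T+1))$. Call a smooth map $\mathbf G:\mathbb R^n\to\mathbb R^n$ *$t$-admissible* if

* its first and second derivatives, or all its derivatives of positive order when $\kappa=1$, are bounded by $\mu$;
* $\|\mathbf G\|\le\mu2^{-\theta}$ everywhere, and $\|\mathbf G(\mathbf y_i)\|\le\mu2^{-p_i}$ for $i\le t$.

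Starting from $\mathbf F_0(\mathbf x)=\mathbf x$ and $\boldsymbol\xi_0=\mathbf 0$, we construct maps $\mathbf F_s$ with roots $\boldsymbol\xi_s$ such that $\mathbf F_s-\mathbf F_{s-1}$ is $(s-1)$-admissible and

$$
\|\boldsymbol\xi_s-\boldsymbol\xi_{s-1}\|=\delta_{s-1},\qquad\operatorname{dist}(\boldsymbol\xi_s,\Pi_s)\ge\delta_{s-1}.\tag{17}
$$

*Claim.* Suppose this has been done for $s\le t$, where $t\le T$. If $\|\boldsymbol\xi-\boldsymbol\xi_t\|\le\delta_t$, there is a $t$-admissible $\mathbf G$ with $(\mathbf F_t+\mathbf G)(\boldsymbol\xi)=\mathbf 0$.

It suffices to find a scalar function $\psi$ that satisfies the admissibility bounds with $1$ in place of $\mu$ and has $|\psi(\boldsymbol\xi)|\ge2^{\lambda-1}\delta_t$. Indeed, $\|\mathbf F_t(\boldsymbol\xi)\|\le\frac32\delta_t$ and $3\cdot2^{-\lambda}=\mu$, so we may then take

$$
\mathbf G(\mathbf x)=-\frac{\psi(\mathbf x)}{\psi(\boldsymbol\xi)}\,\mathbf F_t(\boldsymbol\xi).
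$$

If $t=0$, or if the first candidate attains the minimum in (16), take the constant $\psi=2^{\lambda-a_t}$.

Otherwise the minimum is attained at some $s$. Put $\rho=2^{-\omega_{s,t}}\le1$. Let $g$ be the signed distance to $\Pi_s$, and let $d=|g(\boldsymbol\xi)|$. By (17),

$$
d\ge\delta_{s-1}-(\delta_s+\dots+\delta_t)\ge\tfrac23\delta_{s-1}\ge4^{-t}2^{-a_{s-1}}.
$$

Take

$$
\psi(\mathbf x)=\rho^2\sin\frac{g(\mathbf x)}{\max\{\rho,d\}}\quad\text{if }\kappa=\tfrac12,
\qquad
\psi(\mathbf x)=\rho\sin\frac{g(\mathbf x)}{\max\{1,d\}}\quad\text{if }\kappa=1.
$$

The required derivatives are bounded by $1$. The function vanishes on $\Pi_s$, and everywhere

$$
|\psi|\le\rho^{1/\kappa}=2^{-\max\{\bar p_s,p_{s+1},\dots,p_t\}}\le2^{-\theta}.
$$

With (15), this gives $|\psi(\mathbf y_i)|\le2^{-p_i}$ for all $i\le t$. Finally, $\sin x\ge x/2$ on $[0,1]$, so

$$
|\psi(\boldsymbol\xi)|\ge\tfrac12\rho\min\{d,\rho\}\ge\tfrac12\,4^{-t}\,2^{-\omega_{s,t}-\max\{a_{s-1},\omega_{s,t}\}}=2^{\lambda-1}\delta_t.
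$$

This proves the claim.

A request that is not fine receives the exact value of the current map. At the $t$th fine request, we move $\boldsymbol\xi_{t-1}$ a distance $\delta_{t-1}$ along the normal away from $\Pi_t$. The resulting point $\boldsymbol\xi_t$ satisfies (17). The claim supplies $\mathbf F_t$, and we answer $\mathbf F_t(\mathbf y_t)$.

Every map supplied by the claim is the identity plus at most $T+1$ admissible terms, and its root has norm at most $\frac43\delta_0<1$. It therefore belongs to the class. The terms added after a request of precision $p$ change the value at its point by at most $(T+1)\mu2^{-p}<2^{-p}$, whether or not the request was fine. So all earlier answers remain valid.

At every stage the dialogue is thus a legitimate run for the current map. Hence it contains $R\le T$ fine requests and terminates. Apply the claim once more, separately to two antipodal points at distance $\delta_R$ from $\boldsymbol\xi_R$. Both resulting maps are consistent with the run, so the output is within $2^{-N}$ of both points. Therefore $\delta_R\le2^{-N}$, which gives $a_R\ge N-2T$. □

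**Lemma 4.3** *Let $\gamma>0$, $v_0\le\dots\le v_R$ and $b_i\ge0$. Suppose that*

$$
v_t-v_{s-1}\le\gamma+\max_{s<i\le t}b_i\qquad(1\le s\le t\le R),
$$

*where an empty maximum is zero. If $s\le t$ and $G=v_t-v_{s-1}>0$, then*

$$
\sum_{s<i\le t}b_i\ge G\big(\lg(G/\gamma)-2\big).
$$

*Proof* The function $\Phi(G)=\sum_{k\ge0}(G-2^k\gamma)_+$ is convex, vanishes on $[0,\gamma]$, and satisfies $\Phi(G)=(G-\gamma)_++2\Phi(G/2)$. We show by induction on $t-s$ that the sum is at least $\Phi(v_t-v_{s-1})$.

For $s=t$ both are zero. For $s<t$, let $b_i$ be the largest term and put $G=v_t-v_{s-1}$. Then $b_i\ge(G-\gamma)_+$. By induction for the pairs $(s,i-1)$ and $(i,t)$, the other terms add up to at least

$$
\Phi(v_{i-1}-v_{s-1})+\Phi(v_t-v_{i-1})\ge2\Phi(G/2).
$$

This completes the induction. If $G\ge\gamma$, the first $k=\lfloor\lg(G/\gamma)\rfloor$ terms of $\Phi(G)$ add up to at least $(k-1)G$, which proves the assertion. If $G<\gamma$, the asserted bound is negative. □

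*Proof of Theorem 4.1*

**Upper bounds in (a).** Take $m=n$, $\mathbf q_2=\mathbf 0$ and $c_0=1$. On $\mathcal F_n$ the proof of Theorem 3.1 works with $K=5n$, so $c_1:=\lg C=O(\lg n)$. Define

$$
\beta_0=N,\qquad\beta_{k+1}=\frac{\beta_k}{n+1}+c_1,
$$

and let $k_*\ge1$ be the first index with $\beta_{k_*}\le4c_1$. For $k<k_*$ we have $\beta_{k+1}\le\frac34\beta_k$.

Starting at $\mathbf 0$, perform $\lceil\beta_{k_*}\rceil+1$ steps $\mathbf x\leftarrow\mathbf x-\widetilde{\mathbf F}(\mathbf x;2^{-\beta_{k_*}-2})$. The exact step contracts by $1/2$, so the resulting error is at most $2^{-\beta_{k_*}}$. These steps cost $O(\lg^{1+\alpha}n)=O(N^\alpha)$.

Next run (3) with $\sigma=2^{-\beta_k}\le1/C$ for $k=k_*,\dots,1$. By (4), each cycle turns the error bound $2^{-\beta_k}$ into $2^{-\beta_{k-1}}$. The final error is at most $2^{-N}$.

For $\alpha=1$, note that

$$
\sum_{k=1}^{k_*}\beta_k\le\beta_1+4\beta_2\le\frac Nn+O\Big(\frac N{n^2}+\lg n\Big).
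$$

By (5), the cycles cost at most $2n(\lg n+2)$ times this sum. That is at most $2N\lg n+O(N)$, because $n\lg^2n\le N$.

For $\alpha\ne1$, cycle $k$ costs at most

$$
\beta_k^\alpha\Big(2^\alpha n+\sum_{\ell=1,2,4,\ldots\le n}\frac n\ell(4\ell)^\alpha\Big)=O\big(n^{\max\{1,\alpha\}}\beta_k^\alpha\big).
$$

These bounds decrease geometrically in $k$, and $\beta_1=O(N/n)$. This gives the other two upper bounds.

**Lower bounds for $\alpha=1$ in (a) and (c).** We may assume that the algorithm has cost $W\le2N\lg n$. Lemma 4.2 then applies with $\theta=N/n$ and $T=\lfloor2n\lg n\rfloor$. Put

$$
N'=N-2T>0,\qquad\gamma=\kappa\bar p+\lambda,\qquad b_i=\kappa(p_i-\bar p)_+ .
$$

Then $a_0\le2\gamma$, and in (14) we have $\omega+\lambda=\gamma+\max_{s<i\le t}b_i$.

Fix $k\ge1$ such that $G_k:=2^{-k}N'\ge4\gamma$. Let $v_t$ be the point of $[G_k,2G_k]$ nearest to $a_t$. We check that $v_t-v_{s-1}\le\omega+\lambda$. This is clear if $\omega\ge G_k$ or $a_{s-1}\ge2G_k$. Otherwise $\max\{a_{s-1},\omega\}\le v_{s-1}$, and it follows from (14).

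Apply Lemma 4.3 with $s$ the first index such that $a_s>G_k$, and $t$ the first index such that $a_t\ge2G_k$. These exist by (12), and $v_t-v_{s-1}=G_k$. The indices $s<i\le t$ satisfy $G_k<a_{i-1}<2G_k$, so different values of $k$ use disjoint sets of indices. Adding the bounds, and including the negative terms with $G_k<4\gamma$, gives

$$
\sum_ib_i\ge\sum_{k\ge1}G_k\big(\lg(G_k/\gamma)-2\big)=N'\big(\lg(N'/\gamma)-4\big).
$$

The definition of $\bar p$ also gives $\sum_i\min\{p_i,\bar p\}\ge n(\bar p-\theta)$. With $x=n\gamma/N'$, it follows that

$$
\begin{aligned}
\kappa W&\ge\sum_ib_i+\kappa n(\bar p-\theta)\\
&\ge N'\lg n+N'(x-\lg x)-4N'-n\lambda-N\\
&\ge N'\lg n-5N-n\lambda .
\end{aligned}
$$

Here $(N-N')\lg n\le4n\lg^2n\le4N$ and $n\lambda=O(n\lg n)=O(N)$. Thus $W\ge\kappa^{-1}N\lg n-O(N)$, as required.

**Lower bounds for $\alpha\ne1$ in (a).** From now on $\kappa=1/2$. If no request ever had precision above $N-3$, then (12) with $T=0$ would give $N-3+\lg6\ge N$, which is false. So the cost is at least $(N-3)^\alpha$. This settles $\alpha>1$.

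Whenever Lemma 4.2 applies with $T=n$, we have $\bar p=\theta$, and (14) with $s=t$ gives

$$
a_t\le a_{t-1}+\theta/2+\lambda.\tag{18}
$$

For $\theta=N/n$ this implies $a_R\le N/2+N/n+(n+1)\lambda<N-2n$ when $n$ is large, contrary to (12). Hence some run has more than $n$ requests of precision above $N/n$. Its cost exceeds $n^{1-\alpha}N^\alpha$, which settles $\alpha<1$.

**Part (b).** Put $\nu=n^{1/(\alpha+1)}$ and $\theta=N/\nu$. We may assume that the cost is at most $\nu N^\alpha=n\theta^\alpha$, so Lemma 4.2 applies with $T=n$. For large $n$ we have $\lambda\le\theta/2$, $\theta\le N/8$ and $2n\le N/4$.

By (12) and (18), the sequence $a_t$ rises from at most $N/4$ to at least $3N/4$ in steps of at most $\theta$. Thus at least $N/(4\theta)=\nu/4$ indices have $a_t>N/2$. For each of them, monotonicity and (13) give $p_t\ge a_t-\lambda\ge N/4$. The cost is therefore at least $(\nu/4)(N/4)^\alpha$. □

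## 5 Numerical comparison

For $m+1=2^k$, the exact sum of the exponents in (3) is $\sum_jP_j=2k(m+1)-2m$. Table 1 lists the total precision of one cycle divided by $(m+1)\lg(1/\sigma)$. For $\alpha=1$ and $\sigma\to0$, this is the cost of the cycle in units of one evaluation at the output accuracy. The entries come from these formulas and are not timings.

**Table 1** Cost of one cycle for the schedule (2), with its best $m$, and for method (3)

| $n$ | $m$ in (2) | Cost | $m$ in (3) | Cost |
|---|---|---|---|---|
| $10$ | $5$ | $6.67$ | $7$ | $6.75$ |
| $10^2$ | $19$ | $20.45$ | $127$ | $13.58$ |
| $10^4$ | $199$ | $200.50$ | $2^{13}-1$ | $26.44$ |
| $10^6$ | $1999$ | $2000.50$ | $2^{20}-1$ | $39.91$ |

There is no gain for very small systems. For large systems the ratio of the costs grows like $\sqrt n/\lg n$.

## 6 Conclusions

At a simple root with Lipschitz Jacobian, order $m+1$ can be obtained from one preconditioned divided difference, one LU factorization and $m$ solves, although most of the $n+m$ function values have low precision. On $\mathcal F_n$, for large $n$ and $N\ge n\lg^2n$, this lowers the total precision from about $2N\sqrt n$ to $2N\lg n+O(N)$. The leading term is optimal, and it cannot be reached by only increasing the working precision. When the price of a value is $p^\alpha$ with $\alpha>1$, the evaluation cost is that of a bounded number of full precision values, independently of $n$.

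The lower bounds concern deterministic algorithms, values of the whole vector $\mathbf F$, and worst-case evaluation errors. Linear algebra is not charged. Randomized algorithms and separately priced components, as in the componentwise methods of [3], are not covered. For $\mathcal F_n^\infty$ we have shown only that the leading constant lies between $1$ and $2$.
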